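# Lower bounds on the size of LMI conditions for distributed delay systems with two uncertain kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust dissipativity conditions of Feng and Nguang are obtained by relaxing a matrix inequality with several independent real norm-bounded blocks to a linear matrix inequality (LMI). This paper studies how far that step can be improved by LMIs which are affine in the original variables and have any number of slack variables. An exact LMI exists for all data if and only if at most one block is non-scalar, or exactly two are and each has two entries. For two $n\times n$ blocks with fixed $n\ge5$, consider LMIs which lose at most a factor $1+\varepsilon$ in the uncertainty radius. In the worst case, their least size lies between constant multiples of $\varepsilon^{-\gamma_n}$ and $\varepsilon^{-(n-1)}$, where $\gamma_n\sim n/(8\ln n)$. Finally, both obstructions are realized by explicit systems whose only uncertainties are in two distributed delay kernels, for LMI tests affine in the disturbance weight of the supply rate.

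## 1. Introduction

Feng and Nguang [1] gave conditions for the dissipative stabilization of linear distributed delay systems in which each of ten coefficient matrices has its own uncertainty block. Their derivation has two steps. A Liapunov-Krasovskiĭ functional first produces a matrix inequality which must hold for every value of the blocks. A single scalar multiplier then turns it into an LMI. The conservatism of functionals has been studied in detail for nominal systems, see for example [2]. Our subject is the second step.

For one block, Petersen's lemma [3] shows that nothing is lost. For several full blocks entering affinely, one multiplier per block loses at most a factor $\pi/2$ in the radius [4, Ch. 9], and asymptotically exact hierarchies are available [5]. These results do not say whether some other LMI is exact, or how large an accurate one must be. NP-hardness gives no guidance: for a fixed number of blocks, checking the inequality amounts to testing a fixed number of homogeneous quadratic equations, which takes polynomially many arithmetic operations [6].

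Scheiderer [7] found the first convex semialgebraic sets without an LMI representation. Later examples include separable states [8], curvature operators [9] and copositive cones over symmetric cones of rank at least five [10]. Obstructions to LMI descriptions of controller sets are studied in [11]. Lower bounds on LMI size for combinatorial problems of growing dimension appear in [12, 13]. We need bounds for one fixed set, defined by only two quadratic constraints, as the accuracy increases.

This paper makes three contributions.

- It classifies the block sizes which always admit an exact LMI. Besides Petersen's case there is one exceptional case. Its LMI uses Kronecker product constraints of the kind studied in [14, 15, 16], and we prove that they are exact here.
- For two $n\times n$ blocks, it shows that gridding one block is optimal in the worst case, up to a factor $O(\ln n)$ in the exponent for large $n$.
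- It transfers the lower bounds to distributed delay systems, in a form which holds whatever functional or integral inequality is used.

We borrow the rescaling of a polynomial that is not a sum of squares from [7, 8], and the factorization of an LMI from [17, 18]. The strategy of comparing a randomly averaged factor with low-degree squares comes from [12]. Smoothing by averages in random directions is classical [19]. The main new tool is Lemma 6, an iterated averaging estimate whose constant does not depend on the matrix size.

Section 2 formulates the problem and collects the lemmas. Section 3 proves the lower bounds and the classification. Section 4 constructs the delay systems, and Section 5 concludes. Two longer proofs are in the appendices.

**Notation:** $\mathbb S^N$ denotes the real symmetric matrices of order $N$, which we identify with quadratic forms. We write $\mathbf{Sy}(X)=X+X^\top$ and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, and $\mathbf{col}$ stacks its arguments. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Expectation is $\mathbb E$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they do not depend on $\varepsilon$, $\delta$ or the LMI under consideration.

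## 2. Preliminaries and Problem Formulations

The systems of [1] have the form

$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2x(t-r)+\int_{-r}^0A_3M(\tau)x(t+\tau)\,d\tau+B_1u(t)+B_2w(t),\\
z(t)&=C_1x(t)+C_2x(t-r)+\int_{-r}^0C_3M(\tau)x(t+\tau)\,d\tau+D_1u(t)+D_2w(t),
\end{aligned}\tag{1}
$$

where $M(\tau)=\boldsymbol m(\tau)\otimes I$. We use the simplest uncertainty allowed there, in which coefficients are perturbed affinely by norm-bounded blocks. For fixed tuning parameters, and up to sign and transposition, the conditions [1, (66), (67)] then read

$$
\Phi+\sum_{i=1}^k\mathbf{Sy}(G_i\Delta_iH_i)\succ0\qquad\forall\,\Delta_i\in\mathbb R^{p_i\times q_i},\ \|\Delta_i\|\le\varrho. \tag{2}
$$

Here $\Phi$ and the $G_i$ are affine in the decision variables, and the $H_i$ are constant. Let $\mathcal R_\varrho$ be the solution set of (2).

**Definition 1.** An *LMI representation of size $N$* of a set $\mathcal S$ is an identity $\mathcal S=\{\pi(\mathbf x):\mathcal L(\mathbf x)\succ0\}$, where $\pi$ and $\mathcal L$ are affine, $\mathcal L$ takes values in $\mathbb S^N$, and $\mathbf x$ has any finite dimension. It is *$\varepsilon$-tight* for (2) if $\mathcal R_{1+\varepsilon}\subseteq\mathcal S\subseteq\mathcal R_1$.

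**Remark 1.** Several LMIs count as one block-diagonal LMI. Our lower bounds also cover non-strict LMIs. Restricting such an LMI to the affine hull of its feasible set and removing the common kernel gives a strict representation of the relative interior of $\mathcal S$. This suffices because the sets which $\mathcal S$ is required to contain are open.

The first two lemmas provide the exact cases.

**Lemma 1** (Petersen [3]). *The inequality $\Phi+\mathbf{Sy}(G\Delta H)\succ0$ holds for all $\|\Delta\|\le1$ if and only if, for some $\lambda$,*

$$
\begin{bmatrix}\Phi-\lambda H^\top H&G\\G^\top&\lambda I\end{bmatrix}\succ0. \tag{3}
$$

**Lemma 2.** *Let $f(\xi)$ be a real quadratic form, and let $X(\xi),Y(\xi)\in\mathbb S^2$ be linear in $\xi$. Then $f(\xi)>0$ for all $\xi\neq0$ with $\det X=\det Y=0$ if and only if, for each of the two signs, there are $\mu_1,\mu_2\in\mathbb R$ and $0\prec Z\in\mathbb S^4$ such that*

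$$
f-\mu_1\det X-\mu_2\det Y\mp\langle Z,X\otimes Y\rangle\succ0. \tag{4}
$$

*Proof.* See Appendix A. ■

The lower bounds concern the remaining block sizes.

**Assumption 1.** At least two blocks are non-scalar, and $d:=\sum_i(p_i+q_i-2)\ge3$.

Let $w=\mathbf{col}(a_1,b_1,\dots,a_k,b_k)$ with $a_i\in\mathbb R^{p_i}$ and $b_i\in\mathbb R^{q_i}$, and put $\mathsf e(w)=\sum_i(|a_i|-|b_i|)^2$. For a fixed $\theta>0$, define two sets of quadratic forms:

$$
\mathcal W_\theta=\{\Phi:\Phi(w)+\theta\,\mathsf e(w)>0\ \ \forall w\ne0\},\qquad
\mathcal P=\{\Phi:\Phi(w)\ge0\text{ whenever }\mathsf e(w)=0\}. \tag{5}
$$

All our lower bounds reduce to sets $\mathcal S$ with

$$
\mathcal W_\theta+\varepsilon I\subseteq\mathcal S\subseteq\mathcal P,\qquad 0\le\varepsilon\le1. \tag{6}
$$

The sets in (5) are symmetric in $a_i$ and $b_i$, so we may assume $p_i\ge q_i$. We also let block 1 be a non-scalar block with least $p_i+q_i$. Introduce coordinates by

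$$
a_i=\mathbf{col}\big(\tfrac{x_i-\ell_i}2,\alpha_i\big),\qquad b_i=\mathbf{col}\big(\tfrac{x_i+\ell_i}2,\beta_i\big),\qquad \mathbf p=\mathbf{col}(\alpha_1,\beta_1,\dots,\alpha_k,\beta_k)\in\mathbb R^d.
$$

With $Q_i(\mathbf p)=|\alpha_i|^2-|\beta_i|^2$ we have

$$
|a_i|^2-|b_i|^2=Q_i(\mathbf p)-x_i\ell_i. \tag{7}
$$

Let $\phi(\mathbf p)$ be the vector $w$ with $x_i=1$ and $\ell_i=Q_i(\mathbf p)$. Then $\mathsf e(\phi(\mathbf p))=0$.

**Definition 2.** A *frame* consists of a linear isometry $L:\mathbb R^3\to\mathbb R^d$ and a subspace $K$ orthogonal to its range such that, for one fixed sign and all $y=(s,t,u)$ and $\mathbf v\in K$,

$$
Q_1(Ly+\mathbf v)=s^2,\qquad \sum_{i\ge2}Q_i(Ly+\mathbf v)=t^2\pm u^2.
$$

Under Assumption 1 there is a frame with $K=\{0\}$. Take for $s$ a coordinate of $\alpha_1$, for $t$ a coordinate of another $\alpha_i$, and for $u$ any further coordinate outside block 1.

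**Lemma 3.** *For either sign there is a quadratic form $f(x,s,t,u,\ell_1,\ell_2)$ which is positive at all nonzero solutions of $x\ell_1=s^2$, $x\ell_2=t^2\pm u^2$, and for which $F(y):=f(1,y,s^2,t^2\pm u^2)$ is not a sum of squares of polynomials.*

*Proof.* First replace $t^2\pm u^2$ by $t^2+su$. If $(x-\ell_1)^2+(\ell_2-s)^2+t^2+u^2$ vanishes at a solution, then $x^2=s^2$ and $xs=0$, so the solution is zero. Subtracting $\eta x^2$ with a small $\eta>0$ therefore gives a form which is positive at all nonzero solutions. Its polynomial is

$$
F_0=(1-s^2)^2+(t^2+su-s)^2+t^2+u^2-\eta.
$$

Suppose that $F_0=\sum_j g_j^2$. Each $g_j$ has degree at most two and is $O(\lambda^4)$ along the curve $(-\lambda^2,\lambda^3,\lambda^4)$ as $\lambda\to\infty$. It thus has the form

$$
c_0+c_1s+c_2t+c_3u+c_4s^2+c_5(t^2+su).
$$

The coefficients of $1,s^2,s^4,st^2,t^4$ in its square add up to $(c_0+c_4)^2+(c_1+c_5)^2\ge0$. In $F_0$ they add up to $-\eta$, a contradiction.

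Now replace $su$ by $su+\zeta u^2$, with $\zeta\neq0$ small and of the desired sign. Positivity persists by compactness. The polynomial is still not a sum of squares, because sums of squares of bounded degree form a closed cone. The substitution $u'=\sqrt{|\zeta|}\,(u+s/(2\zeta))$, $\ell_2'=\ell_2+\ell_1/(4\zeta)$ gives the stated equations. ■

Fix $m\ge3$. We can separate $F$ from the closed cone of sums of squares of polynomials of degree less than $m$. Writing the separating functional as a combination of point evaluations gives a finite set $\mathcal G\subset\mathbb R^3$ and real weights $c_y$ with

$$
\sum_{y\in\mathcal G}c_yF(y)=-1,\qquad \sum_{y\in\mathcal G}c_y\,g(y)^\top g(y)\succeq0 \tag{8}
$$

for every matrix polynomial $g$ of degree less than $m$.

**Lemma 4.** *Fix $\theta$, $m$ and $\rho>0$. For every frame, every $|\mathbf p_0|\le1$ and every $\delta\in(0,1]$, there is $\Phi\in\mathcal W_\theta$ with $\|\Phi\|\le1$ and*

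$$
\sum_{y\in\mathcal G}c_y\,\Phi\big(\phi(\mathbf p_0+\mathbf v+\delta Ly)\big)\le-c\,\delta^4\qquad\forall\,\mathbf v\in K,\ |\mathbf v|\le\rho. \tag{9}
$$

*The constant $c$ is uniform in the frame and in $\mathbf p_0$.*

*Proof.* Let $\mathbf p_i=(\alpha_i,\beta_i)$, and let $Q_i(\cdot,\cdot)$ be the bilinear form of $Q_i$. The linear substitution

$$
\mathbf p_i'=\mathbf p_i-x_i\mathbf p_{0,i},\qquad \ell_i'=\ell_i-2Q_i(\mathbf p_0,\mathbf p)+x_iQ_i(\mathbf p_0)
$$

preserves the right side of (7). Decompose $\mathbf p'=Ly'+\mathbf v'+\mathbf p''$ orthogonally, with $\mathbf v'\in K$ and $\mathbf p''$ orthogonal to $K$ and to the range of $L$. Define the following linear functions of $w$:

$$
\omega=\mathbf{col}(\mathbf p'',x_2-x_1,\dots,x_k-x_1),\qquad
\nu_\delta=\Big(\delta^2x_1,\ \delta y',\ \ell_1',\ \sum_{i\ge2}\ell_i'\Big).
$$

On $\mathbb R^6$ put $\mathsf r=|s^2-x\ell_1|+|t^2\pm u^2-x\ell_2|$. Lemma 3, compactness and homogeneity give $f\ge-C\mathsf r$. By (7) and Definition 2,

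$$
\mathsf r(\nu_\delta)=\delta^2\,\mathsf r(\nu_1)\le C\delta^2|w|\big(\sqrt{\mathsf e(w)}+|\omega|\big).
$$

Hence $f(\nu_\delta)\ge-\eta\delta^4|w|^2-C_0\eta^{-1}(\mathsf e(w)+|\omega|^2)$ for every $\eta>0$. The form

$$
\Phi_0(w)=f(\nu_\delta)+2\eta\delta^4|w|^2+C_0\eta^{-1}|\omega|^2
$$

therefore satisfies $\Phi_0+C_0\eta^{-1}\mathsf e>0$ for $w\neq0$.

At $w=\phi(\mathbf p_0+\mathbf v+\delta Ly)$ we have $\omega=0$, $f(\nu_\delta)=\delta^4F(y)$ and $|w|\le C$. For a small fixed $\eta$, the sum in (9) for $\Phi_0$ is thus at most $-\delta^4/2$. A sufficiently small constant multiple of $\Phi_0$ has all the required properties. ■

**Lemma 5.** *Suppose that $\mathcal S$ satisfies (6) and has an LMI representation of size $N$. Then there are $N'\le CN$ and a semialgebraic map $Z:\mathbb R^d\to\mathbb S^{N'}_{\succeq0}$ with $\operatorname{tr}Z(\mathbf p)\le3|\phi(\mathbf p)|^2$ and the following property. For each $\Phi\in\mathcal W_\theta$ with $\|\Phi\|\le1$, there is $B\succeq0$ with $\operatorname{tr}B=N'$ and*

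$$
\big|\langle B,Z(\mathbf p)\rangle-\Phi(\phi(\mathbf p))\big|\le\varepsilon|\phi(\mathbf p)|^2\qquad\forall\,\mathbf p\in\mathbb R^d. \tag{10}
$$

*Proof.* Take a representation $(\pi,\mathcal L)$ of least size $N'$ of the bounded set $\mathcal S'=\mathcal S\cap\{-3I\prec\Phi\prec3I\}$.

The feasible matrices $\mathcal L(\mathbf x)$ form a bounded set. Otherwise they would have a recession direction $0\ne D\succeq0$, along which $\pi$ is constant because $\mathcal S'$ is bounded. Now $\mathcal L(\mathbf x)+\lambda D\succ0$ for large $\lambda$ exactly when $\mathcal L(\mathbf x)$ is positive definite on $\ker D$. Compression to $\ker D$ would then give a smaller representation.

Consequently $\log\det\mathcal L$ attains its maximum at a feasible point $\mathbf x^\circ$. After a congruence, $\mathcal L(\mathbf x^\circ)=I$. Optimality then gives $\operatorname{tr}\mathcal L(\mathbf x)=N'$ for all $\mathbf x$.

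Let $b(\mathbf p)=\inf_{\Phi\in\mathcal S'}\Phi(\phi(\mathbf p))$. Since $\mathcal W_\theta$ contains all positive multiples of $I$, (6) yields $0\le b(\mathbf p)\le\varepsilon|\phi(\mathbf p)|^2$. Semidefinite duality, with strict feasibility, provides $Z(\mathbf p)\succeq0$ such that

$$
\phi(\mathbf p)^\top\pi(\mathbf x)\,\phi(\mathbf p)-b(\mathbf p)=\langle\mathcal L(\mathbf x),Z(\mathbf p)\rangle\qquad\forall\,\mathbf x.
$$

This condition is semialgebraic, so $Z$ can be chosen semialgebraic. Setting $\mathbf x=\mathbf x^\circ$ bounds its trace. For (10), take $B=\mathcal L(\mathbf x)$ at a feasible point with $\pi(\mathbf x)=\Phi+\varepsilon I$. ■

For two $n\times n$ blocks with $n\ge5$ we use a random frame. Let $h=n-3$, and let $O_1,\dots,O_4$ be independent, uniformly distributed orthogonal matrices of order $n-1$. With $e_j$ the standard basis vectors, put

$$
\begin{aligned}
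\mathbf v_j&=\mathbf{col}(O_1e_j,O_2e_j,O_3e_j,O_4e_j),\qquad K=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_h),\\
Ly&=\mathbf{col}(sO_1e_{n-1},\,0,\,tO_3e_{n-2}+uO_3e_{n-1},\,0).
\end{aligned}\tag{11}
$$

This is a frame with the plus sign. Take $m=n$ in (8), and let $\kappa=1/(14+2\ln n)$.

**Lemma 6.** *For each $\delta\in(0,1]$ there is a probability measure $\mu$ on $[0,n]^h$ with the following property. For every $N$ and every square integrable $A:\mathbb R^d\to\mathbb S^N_{\succeq0}$, the function*

$$
(TA)(\mathbf p)=\sum_{y\in\mathcal G}c_y\int A\Big(\mathbf p+\sum_j\tau_j\mathbf v_j+\delta Ly\Big)\,d\mu(\tau)
$$

*satisfies*

$$
\mathbb E\int\operatorname{dist}_F\big((TA)(\mathbf p),\mathbb S^N_{\succeq0}\big)^2d\mathbf p\le C\,\delta^{2\kappa(n-4)}\int\|A(\mathbf p)\|_F^2\,d\mathbf p, \tag{12}
$$

*where $C$ does not depend on $N$, $A$ or $\delta$.*

*Proof.* See Appendix B. ■

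## 3. Main Results on the Size of LMI Conditions

Define

$$
\gamma_n=\frac{n-4}{56+8\ln n}-1. \tag{13}
$$

**Theorem 1.** *Fix $\theta>0$, and let $\mathcal S$ satisfy (6).*

1. *If Assumption 1 holds and $\varepsilon=0$, then $\mathcal S$ has no LMI representation.*
2. *If $k=2$, both blocks are $n\times n$ with $n\ge5$, and $\varepsilon>0$, then every LMI representation of $\mathcal S$ has size at least $c\,\varepsilon^{-\gamma_n}$, where $c>0$ depends only on $n$ and $\theta$.*

*Proof.* In both parts we take a representation of size $N$ and the map $Z$ of Lemma 5. Lemma 4 shows that certain signed averages of $Z$ stay away from the positive semidefinite cone. We compare this with an upper bound on their distance from it.

*Part 1.*

Use a frame with $K=\{0\}$, and take $m=5$. The map $y\mapsto Z(Ly)^{1/2}$ is semialgebraic, so it is smooth near some $y_0$ with $|y_0|<1$. Let $\mathbf p_0=Ly_0$. Its Taylor expansion of degree four and (8) give

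$$
\sum_{y\in\mathcal G}c_yZ(\mathbf p_0+\delta Ly)\succeq-C_Z\,\delta^5I
$$

for small $\delta$, where $C_Z$ may depend on $Z$. Take $\Phi$ from Lemma 4 and pair this inequality with the corresponding $B$. By (9) and (10), $C_ZN'\delta^5\ge c\,\delta^4$. This fails as $\delta\to0$.

*Part 2.*

Use the frame (11) and $\rho=2n^2$. Let $A$ equal $Z$ on a large fixed ball and zero outside it. The ball is chosen to contain every point which enters $(TA)(\mathbf p_0)$ for $|\mathbf p_0|\le1$. By Lemma 5, $\int\|A\|_F^2\le C$.

For every realization of the frame and every $|\mathbf p_0|\le1$, (9) and (10) provide $B\succeq0$ with $\|B\|_F\le N'$ and

$$
\langle B,(TA)(\mathbf p_0)\rangle\le-c_1\delta^4+C_1\varepsilon.
$$

It suffices to consider small $\varepsilon$, so we may choose $\delta^4=2C_1\varepsilon/c_1\le1$. Then $(TA)(\mathbf p_0)$ is at distance at least $C_1\varepsilon/N'$ from the positive semidefinite cone. Integration over $|\mathbf p_0|\le1$ and (12) give

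$$
\varepsilon/N'\le C\,\varepsilon^{\kappa(n-4)/4}=C\,\varepsilon^{1+\gamma_n}.
$$

Since $N'\le CN$, the bound follows. ■

### *3.1. Matrix inequalities with several uncertainty blocks*

**Theorem 2.** *Fix the block sizes in (2).*

1. *The set $\mathcal R_1$ has an LMI representation for all data if and only if at most one block is non-scalar, or exactly two are non-scalar and each of them is $2\times1$ or $1\times2$.*
2. *Let $k=2$, with both blocks $n\times n$ and $n\ge5$, and let $0<\varepsilon\le1$. For all data there is an $\varepsilon$-tight LMI of size at most $C\varepsilon^{-(n-1)}$. For suitable data, independent of $\varepsilon$, every $\varepsilon$-tight LMI has size at least $c\,\varepsilon^{-\gamma_n}$.*

*Proof.* We treat the constructions first and the obstructions second.

*Part 1.*

Since (2) is affine in each block, a scalar block can be replaced by its two values $\pm1$. If at most one block remains, Lemma 1 applies.

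If two blocks remain, then (2) with $\varrho=1$ states that

$$
x^\top\Phi x+2x^\top(G_1w_1+G_2w_2)>0
$$

for all $(x,w_1,w_2)\ne0$ with $|w_i|=|H_ix|$. When $p_i+q_i=3$, one of $w_i$ and $H_ix$ is a scalar $c_0$ and the other is a pair $(c_1,c_2)$. The constraint is then

$$
\det\begin{bmatrix}c_0+c_1&c_2\\c_2&c_0-c_1\end{bmatrix}=0.
$$

Lemma 2 gives the exact conditions (4), which are affine in $\Phi$, $G_1$, $G_2$ and the multipliers.

For two $n\times n$ blocks, choose a set $\mathcal N$ of $O(\varepsilon^{-(n-1)/2})$ unit vectors such that $\max_{u\in\mathcal N}u^\top a\ge(1+\varepsilon)^{-1/2}|a|$ for all $a$. A net of mesh $c\sqrt\varepsilon$ has this property. For each $u,v\in\mathcal N$, set $\Delta_1=-(1+\varepsilon)uv^\top$ and eliminate $\|\Delta_2\|\le1$ by Lemma 1.

Every point of $\mathcal R_{1+\varepsilon}$ satisfies these conditions. Conversely, for each $x$ some pair $u,v$ gives $x^\top G_1\Delta_1H_1x\le-|G_1^\top x||H_1x|$. Hence the conditions imply (2) with $\varrho=1$.

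*Part 2.*

Let $\Phi$ be a free variable, and let $G_i^\top w=a_i$ and $H_iw=b_i$. Then (2) means that $\Phi(w)>2\varrho\sum_i|a_i||b_i|$ for $w\neq0$. Thus $\mathcal R_\varrho=\varrho I+\mathcal W_\varrho$.

If $\mathcal R_{1+\varepsilon}\subseteq\mathcal S\subseteq\mathcal R_1$, then $\mathcal S-I$ satisfies (6) with $\theta=1$. Assumption 1 holds for exactly the block sizes not listed in the first statement, so Theorem 1 gives both obstructions. ■

**Remark 2.** The robust example in [1] has ten $2\times2$ blocks. Theorem 2 shows that two such blocks already rule out a general lossless replacement for the relaxation in [1, Theorem 2]. It makes no claim about the particular numerical data of that example.

## 4. An Example with Uncertain Distributed Delay Kernels

Theorem 2 leaves open the possibility of avoiding (2) by choosing another functional. The following system rules this out.

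### 4.1. The system and its dissipativity conditions

Let $w=\mathbf{col}(a_1,b_1,a_2,b_2)$ be the disturbance, $x=\mathbf{col}(\xi_1,\xi_2,\zeta)$ the state and $z=\mathbf{col}(z_1,z_2)$ the output of

$$
\begin{aligned}
\dot\xi_i&=-\xi_i+b_i\quad(i=1,2),&\qquad
\dot\zeta&=-\zeta+\int_{-1}^0\Delta_1\xi_1(t+\tau)\,d\tau,\\
z_1&=a_1+\int_{-1}^0\zeta(t+\tau)\,d\tau,&
z_2&=a_2+\int_{-1}^0\Delta_2\xi_2(t+\tau)\,d\tau.
\end{aligned}\tag{14}
$$

This is a stable cascade of the form (1), with no control input and with uncertainty only in $A_3$ and $C_3$. We use the supply rate $w^\top\Gamma w-|z|^2$.

Let $\mathcal D$ be the set of weights $\Gamma$ for which $\int_0^T|z|^2\le\int_0^Tw^\top\Gamma w$ holds from zero initial data, for all $T$, all $w\in\mathcal L_2$ and all constant $\|\Delta_i\|\le1$. A sound test accepts only weights in $\mathcal D$.

For the functional of [1], take $\boldsymbol m(\tau)=\mathbf{col}(1,2\tau+1)$ and write

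$$
x_r=x(t-1),\qquad \bar x=\int_{-1}^0x(t+\tau)\,d\tau,\qquad \tilde x=\int_{-1}^0(2\tau+1)\,x(t+\tau)\,d\tau.
$$

With $\eta=\mathbf{col}(x,\bar x,\tilde x)$, the functional is

$$
\mathsf v=\eta^\top P\eta+\int_{-1}^0x^\top(t+\tau)\,[S+(\tau+1)U]\,x(t+\tau)\,d\tau.
$$

Put $g=\mathbf{col}(b_1,b_2,\Delta_1\bar\xi_1)$, so that $\dot x=g-x$ along solutions. Consider the following quadratic form in the independent variables $\chi=\mathbf{col}(\dot x,x,x_r,\bar x,\tilde x,w)$:

$$
\begin{aligned}
\Psi={}&2\eta^\top P\,\mathbf{col}(\dot x,\ x-x_r,\ x+x_r-2\bar x)+x^\top(S+U)x-x_r^\top Sx_r-\bar x^\top U\bar x-3\tilde x^\top U\tilde x\\
&+|z|^2-w^\top\Gamma w+2(\dot x+x)^\top W(g-x-\dot x).
\end{aligned}\tag{15}
$$

Let $\mathcal K_\varrho$ be the set of $\Gamma$ for which some $P,S,U,W$ satisfy

$$
S\succ0,\qquad U\succ0,\qquad P+(0\oplus S\oplus3S)\succ0,\qquad \Psi\prec0\quad\forall\,\|\Delta_i\|\le\varrho.
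$$

Up to a congruence and a Schur complement, these are the conditions [1, (21), (66)], with the first tuning parameter equal to one and the others zero. The integral inequality [1, (16)] gives $\mathsf v\ge0$ and $\dot{\mathsf v}+|z|^2-w^\top\Gamma w\le\Psi$ along solutions. Hence $\mathcal K_1\subseteq\mathcal D$.

### 4.2. Lower bounds for sound tests

**Theorem 3.** *Consider the system (14).*

1. *If both blocks are non-scalar and $p_1+q_1+p_2+q_2\ge7$, then no set $\mathcal S$ with $\mathcal K_1\subseteq\mathcal S\subseteq\mathcal D$ has an LMI representation.*
2. *Let both blocks be $n\times n$ with $n\ge5$, and let $\varepsilon>0$ be sufficiently small. The least size of an LMI representation of a set $\mathcal S$ with $\mathcal K_{1+\varepsilon}\subseteq\mathcal S\subseteq\mathcal D$ lies between $c\,\varepsilon^{-\gamma_n}$ and $C\varepsilon^{-(n-1)}$.*

*Proof.* After a Schur complement in $z$, the condition $\Psi\prec0$ has the form (2). The upper bound therefore follows from Theorem 2. For the lower bounds we show that $\mathcal S-2I$ satisfies (6), with $C\varepsilon$ in place of $\varepsilon$.

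*Part 1.*

Let $w$ be constant with $\mathsf e(w)=0$, and choose contractions with $\Delta_ib_i=a_i$. Then $z_i(t)\to2a_i$, so $|z(t)|^2\to2|w|^2$. Divide the inequality defining $\mathcal D$ by $T$ and let $T\to\infty$. This gives $\mathcal D\subseteq2I+\mathcal P$.

*Part 2.*

Put $e=x-\bar x$ and $e'=x_r-\bar x$. Choose $S=U=W=2I$ and

$$
\eta^\top P\eta=2\big(|x|^2+|e|^2-2e^\top\tilde x-|\bar x|^2\big).
$$

The form of $P+(0\oplus S\oplus3S)$ is $2(|x|^2+|e-\tilde x|^2+2|\tilde x|^2)$, which is positive definite. The first line of (15) expands to $2(|x+\dot x|^2-|\bar x|^2-\Omega)$, where

$$
\Omega=|\dot x-e+\tilde x|^2+|e'+\tilde x|^2+2|e|^2+|\tilde x|^2.
$$

For $\Gamma=2I+\Phi$ we obtain $\Psi=-\mathcal E-\Phi(w)$, with

$$
\mathcal E=2\Omega+2|g-x-\dot x|^2+2\sum_{i=1}^2\big(|\bar\xi_i|^2-|\Delta_i\bar\xi_i|^2\big)+|a_1-\bar\zeta|^2+|a_2-\Delta_2\bar\xi_2|^2.
$$

If $\|\Delta_i\|\le1$, every term is nonnegative. Hence each of

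$$
\dot x,\quad e,\quad e',\quad \tilde x,\quad g-\bar x,\quad |\bar\xi_i|-|\Delta_i\bar\xi_i|,\quad a_1-\bar\zeta,\quad a_2-\Delta_2\bar\xi_2
$$

is $O(\sqrt{\mathcal E})$. The triangle inequality now gives

$$
\mathsf e(w)\le C\mathcal E,\qquad |\chi|^2\le C(\mathcal E+|w|^2). \tag{16}
$$

If $\|\Delta_i\|\le1+\varepsilon$, replacing $\Delta_i$ by $\Delta_i/(1+\varepsilon)$ changes $\Psi$ by at most $C\varepsilon|\chi|^2$. Evaluate $\mathcal E$ at the rescaled blocks. For small $\varepsilon\ge0$, (16) yields

$$
\Psi\le-\tfrac12\mathcal E+C\varepsilon|w|^2-\Phi(w),\qquad \tfrac12\mathcal E\ge\theta\,\mathsf e(w),
$$

with a fixed $\theta>0$.

Now let $\Phi\in\mathcal W_\theta+C\varepsilon I$. Then $\Psi<0$ when $w\ne0$. When $w=0$ and $\chi\ne0$, the second bound in (16) gives $\mathcal E>0$, so again $\Psi<0$. Therefore

$$
2I+\mathcal W_\theta+C\varepsilon I\subseteq\mathcal K_{1+\varepsilon},
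$$

and Theorem 1 proves both lower bounds. ■

**Remark 3.** The first statement applies to four states with blocks $2\times1$ and $3\times1$, and to six states with two $2\times2$ blocks. For these systems, every sound finite LMI test which is jointly affine in $\Gamma$ and its other variables rejects a weight certified by the unrelaxed condition of [1]. This remains true for any kernel basis, functional or choice of multipliers. Affine dependence on the matrix $\Gamma$ is part of the hypothesis, and nothing is claimed about a single fixed supply rate.

## 5. Conclusion

Apart from scalar blocks, lossless elimination of affine real norm-bounded uncertainty is possible in general only for one block, or for two blocks with two entries each. For two large square blocks, the worst-case LMI size grows as a power of $1/\varepsilon$ whose exponent is nearly linear in the block dimension. Both obstructions occur in the class of distributed delay systems studied by Feng and Nguang.

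Two gaps remain. The lower and upper exponents differ by a factor of order $\ln n$. Moreover, $\gamma_n$ is positive only for $n\ge97$, so for smaller blocks we exclude exact LMIs but prove no growth rate.

## Appendix A. Proof of Lemma 2

A singular matrix in $\mathbb S^2$ is semidefinite. Hence one of $\pm X\otimes Y$ is positive semidefinite when $\det X=\det Y=0$, which proves sufficiency.

For necessity, replacing $Y$ by $-Y$ shows that it is enough to treat the upper sign. Let $\mathcal V=\{(X,Y):\det X=\det Y=0\}$. By compactness, for small $\eta>0$ and large $\lambda$, the form

$$
f(\xi)-\eta|\xi|^2+\lambda\,|(X(\xi),Y(\xi))-\mathbf z|^2
$$

is positive at all $(\xi,\mathbf z)\ne0$ with $\mathbf z\in\mathcal V$. Its minimum over $\xi$ is a quadratic form $f_0(\mathbf z)$ which is positive on $\mathcal V\setminus\{0\}$, and $f\ge\eta|\xi|^2+f_0(X,Y)$. It therefore suffices to show that $f_0$ belongs to the cone $\Sigma$ of forms

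$$
g+\mu_1\det X+\mu_2\det Y+\sigma,\qquad g\succeq0,\quad \sigma(X,Y)=\langle Z,X\otimes Y\rangle,\quad Z\succeq0.
$$

The term $\eta|\xi|^2$ then allows $Z$ to be made positive definite.

The dual cone consists of the second moment matrices $M\in\mathbb S^6$ of random pairs $(X,Y)$ with

$$
\mathbb E\det X=\mathbb E\det Y=0,\qquad \Xi:=\mathbb E\,X\otimes Y\succeq0.
$$

Taking $X=uu^\top$ and $Y=vv^\top$ with independent standard Gaussian vectors gives $M\succ0$ and $\Xi\succ0$. Strong duality thus applies to $\lambda^*=\min\{\mathbb Ef_0:\operatorname{tr}M=1\}$ over this cone, and it gives $f_0-\lambda^*|\cdot|^2\in\Sigma$. It remains to exclude $\lambda^*<0$.

Suppose that $\lambda^*<0$. Choose an extreme minimizer $M$, and let $V$ be its range. In the decomposition of $f_0-\lambda^*|\cdot|^2$, complementary slackness makes $g$ vanish on $V$. Hence

$$
\mathbb E\sigma=0,\qquad \sigma>0\ \text{ on }(V\cap\mathcal V)\setminus\{0\}. \tag{A.1}
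$$

We derive a contradiction in three cases, using the following result of [20]: if $R\succeq0$ has rank $r$ and $\langle J,R\rangle=0$, then $R=\sum_{i=1}^rz_iz_i^\top$ with $z_i^\top Jz_i=0$.

*Case 1: one of the two projections of $V$ to $\mathbb S^2$ is not onto.*

Say it is the first. By [20], $X=\sum_{i=1}^r\xi_iu_iu_i^\top$, where $r\le2$, the $u_i$ are linearly independent and the $\xi_i$ are orthonormal random variables. If $r=0$, the same decomposition of $Y$ gives a nonzero point $(0,Y)\in V\cap\mathcal V$, contrary to (A.1).

Otherwise put $Y_i=\mathbb E\xi_iY$ and $Y'=Y-\sum_i\xi_iY_i$. Then $(u_iu_i^\top,Y_i)\in V$, and $(0,Y')\in V$ almost surely. Since $\Xi=\sum_iu_iu_i^\top\otimes Y_i\succeq0$, each $Y_i\succeq0$. The nonnegative numbers $\sigma(u_iu_i^\top,Y_i)$ add up to $\mathbb E\sigma=0$, so (A.1) forces $Y_i\succ0$. It follows that $\sigma(u_1u_1^\top,\cdot)=0$.

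Furthermore, $\mathbb E\det Y'=-\sum_i\det Y_i<0$. Thus $V$ contains a point $(0,Y'')$ with $Y''$ indefinite. Some $Y_1+\lambda Y''$ is singular, and $(u_1u_1^\top,Y_1+\lambda Y'')$ violates (A.1).

*Case 2: both projections are onto and $\dim V\ge4$.*

Every nonzero $(X',0)\in V$ has $\det X'<0$. Indeed, (A.1) excludes $\det X'=0$. If $X'$ were definite, we could take $(X,vv^\top)\in V$ with $v\ne0$ and make $X+\lambda X'$ singular and negative semidefinite, again violating (A.1). The same holds for points $(0,Y')$.

Let $e=\dim V$ and $r=\operatorname{rank}\Xi$. Symmetric perturbations of $M$ with range in $V$ have $e(e+1)/2$ parameters. Preserving the two determinant equations and the range of $\Xi$ imposes at most $12-r(r+1)/2$ linear conditions. Extremality therefore requires

$$
e(e+1)/2+r(r+1)/2\le13,
$$

so $e=4$ and $r\le2$.

Since $\Xi_{14}=\Xi_{23}$, the result of [20] gives $\Xi=\sum_{i=1}^rX_i\otimes Y_i$, with $X_i,Y_i\succeq0$ of rank one. Collect their coordinate vectors in $\mathbf X,\mathbf Y\in\mathbb R^{3\times r}$. Then

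$$
M=\begin{bmatrix}M_1&\mathbf X\mathbf Y^\top\\ \mathbf Y\mathbf X^\top&M_2\end{bmatrix},\qquad M_1,M_2\succ0.
$$

Let $R_1=\mathbf X^\top M_1^{-1}\mathbf X$ and $R_2=\mathbf Y^\top M_2^{-1}\mathbf Y$. Because $\ker M$ has dimension two, $R_1R_2$ has a two-dimensional eigenspace for the eigenvalue one. Thus $r=2$ and $R_1R_2=I$.

The Schur complement $M_1-\mathbf XR_2\mathbf X^\top$ is the outer product with itself of the coordinate vector of some $X'\ne0$ with $(X',0)\in V$. Pairing it with the determinant form gives

$$
0>\det X'=-(R_2)_{12}\det(X_1+X_2).
$$

Hence $(R_2)_{12}>0$, and by symmetry $(R_1)_{12}>0$. This is impossible for mutually inverse positive definite $2\times2$ matrices.

*Case 3: both projections are onto and $\dim V=3$.*

Now $V$ is the graph of an invertible linear map $Y=\mathcal T(X)$. For a basis $u_0,u_1$ of $\mathbb R^2$, put $X(s)=(u_0+su_1)(u_0+su_1)^\top$ and $Y(s)=\mathcal T(X(s))$.

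The only quadratic forms vanishing on all $X(s)$ are multiples of the determinant. The rule $\Lambda[q(X(s))]=\mathbb E\,q(X)$, for quadratic forms $q$, therefore defines a functional on polynomials of degree at most four. It is positive on nonzero squares, and it annihilates

$$
D(s)=\det Y(s)\qquad\text{and}\qquad \varsigma(s)=\sigma(X(s),Y(s)).
$$

If $D\equiv0$, then $\varsigma$ is positive by (A.1), and hence a nonzero sum of squares. This contradicts $\Lambda\varsigma=0$.

Otherwise choose $u_1$ with $\det\mathcal T(u_1u_1^\top)\ne0$. Then $\deg D=4$, and we extend $\Lambda$ to $\mathbb R[s]$ by reduction modulo $D$. The condition $\Xi\succeq0$ says that $\Lambda(v^\top Yv)\ge0$ for all $v\in\mathbb R[s]^2$ of degree at most one. This extends to every degree. Indeed, division by $\operatorname{adj}Y(s)$, whose leading coefficient is invertible, reduces $v$ to degree at most one without changing $v^\top Yv$ modulo $D$.

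The matrix $Y(s)$ is nonzero for every complex $s$. We can thus choose a constant real vector $v_0$ such that $\omega=v_0^\top Yv_0$ vanishes at no root of $D$. At the real roots, (A.1) gives $\varsigma>0$, hence $Y\succeq0$ and $\omega>0$.

For a suitable small $\eta'>0$, the function $(\varsigma-\eta')/\omega$ is nonzero at all roots of $D$ and positive at the real ones. Hermite interpolation of its local square roots, chosen conjugate at conjugate roots, gives a real polynomial $\varphi$ with $\omega\varphi^2\equiv\varsigma-\eta'$ modulo $D$. Then

$$
0\le\Lambda(\omega\varphi^2)=-\eta'\Lambda(1)<0,
$$

a contradiction. ■

## Appendix B. Proof of Lemma 6

We split an average of $A$ into a smooth square and small positive semidefinite remainders, and treat the remainders by induction.

For a random matrix function $A$, let $\|A\|_p^p=\mathbb E\int\|A(\mathbf p)\|_{S_p}^p\,d\mathbf p$, where $S_p$ is the Schatten norm. If $A$ also depends on $\tau\in[0,1]$ or $y\in\mathcal G$, we integrate or sum over that variable as well. We use two standard facts.

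First, a linear map which has norm at most $M_2$ for $\|\cdot\|_2$ and at most $M_\infty$ for $\|\cdot\|_\infty$ has norm at most $\sqrt{M_2M_\infty}$ for $\|\cdot\|_4$. This is the noncommutative Riesz-Thorin theorem [21].

Second, positive semidefinite matrices satisfy

$$
\|X^{1/2}-Y^{1/2}\|_{S_4}^2\le\|X-Y\|_F, \tag{B.1}
$$

a variant of the Powers-Størmer inequality [22]. To check it, let $v$ be a unit eigenvector of $X^{1/2}-Y^{1/2}$ with eigenvalue $\lambda$. Then $|v^\top(X-Y)v|=|\lambda|\,v^\top(X^{1/2}+Y^{1/2})v\ge\lambda^2$. Square this and sum over an eigenbasis.

*Step 1: the random directions.*

Let $\mathcal F_a$ be the $\sigma$-algebra generated by the first $a$ columns of $O_1,\dots,O_4$. Let $E_a\subseteq\mathbb R^d$ be the product of the four orthogonal complements of these columns, and let $\xi^{(a)}$ be the projection of $\xi\in\mathbb R^d$ onto $E_a$. The spaces $E_a$ decrease, $\mathbf v_{a+1}\in E_a$, and the range of $L$ lies in $E_h$.

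For $a<h$ and conditionally on $\mathcal F_a$, the four components of $\mathbf v_{a+1}$ are independent and uniform on unit spheres in spaces of dimension at least three. If $\xi^{(a)}\neq0$, then $\xi^\top\mathbf v_{a+1}$ has conditional density at most $C/|\xi^{(a)}|$. Hence, for all $\xi$ and $R>0$,

$$
\mathbb E\left[\frac{|\xi^{(a)}|}{(1+R|\xi^\top\mathbf v_{a+1}|)^2}\ \middle|\ \mathcal F_a\right]\le\frac CR. \tag{B.2}
$$

*Step 2: the scales and the induction claim.*

Put $R_j=\delta^{\lambda_j}$, where

$$
\lambda_0=0,\qquad \lambda_1=4\kappa,\qquad \lambda_j=\Big(8+2\sum_{i=1}^{j-1}\frac1i\Big)\kappa\quad(2\le j\le h).
$$

For $j\ge2$ we have $\sum_{i=1}^{j-1}(\lambda_j-\lambda_i)=\sum_{i=2}^j(i-1)(\lambda_i-\lambda_{i-1})=2\kappa(j+1)$. Also $\lambda_j\le(10+2\ln n)\kappa=1-4\kappa$. Thus

$$
\prod_{i=1}^{j-1}\frac{R_j}{R_i}=\delta^{2\kappa(j+1)}\quad(j\ge2),\qquad \frac\delta{R_j}\le\delta^{4\kappa}\quad(j\le h). \tag{B.3}
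$$

Define the commuting operators

$$
(U_{b,j}A)(\mathbf p)=\int_0^1A(\mathbf p+\tau R_j\mathbf v_b)\,d\tau,\qquad
(T_hA)(\mathbf p)=\sum_{y\in\mathcal G}c_yA(\mathbf p+\delta Ly),
$$

and let $T_a=T_h\prod_{b=a+1}^h\prod_{j=0}^hU_{b,j}$. The operator $T=T_0$ has the form stated in the lemma.

Let $\mathsf n(A)$ be the distance in $\|\cdot\|_2$ from $A$ to the functions with positive semidefinite values. It is subadditive, and the averages $U_{b,j}$ do not increase it. We prove by downward induction on $a$ that

$$
\mathsf n(T_aA)\le C\,\delta^{\kappa(h-a-1)}\|A\|_2\qquad\text{for every $\mathcal F_a$-measurable }A\succeq0. \tag{B.4}
$$

The case $a=0$ gives (12). For $a\ge h-1$ the claim holds because $T_a$ is bounded. From now on let $J=h-a-1\ge1$.

*Step 3: the decomposition.*

Put $A'=U_{a+1,0}A$ and $g_0=(A')^{1/2}$. Then $g_0$ is $\mathcal F_{a+1}$-measurable and $\|g_0\|_4^2\le\|A\|_2$.

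For $j=1,\dots,J$, project the function

$$
\tau\mapsto g_{j-1}(\mathbf p+\tau R_j\mathbf v_{a+1+j})
$$

onto the polynomials of degree less than $n$ on $[0,1]$. Let $g_j(\mathbf p)$ be the block column of its coefficients in the orthonormal Legendre basis, and let $r_j(\mathbf p,\tau)$ be the remainder. Orthogonality gives

$$
U_{a+1+j,\,j}\,(g_{j-1}^\top g_{j-1})=g_j^\top g_j+V_j,\qquad V_j=\int_0^1r_j^\top r_j\,d\tau\succeq0.
$$

The function $V_j$ is $\mathcal F_{a+1+j}$-measurable, and $\|V_j\|_2\le\|r_j\|_4^2$. Applying these identities in turn, we obtain

$$
\mathsf n(T_aA)\le\sum_{j=1}^J\mathsf n(T_{a+1+j}V_j)+\mathsf n\big(T_h(g_J^\top g_J)\big). \tag{B.5}
$$

*Step 4: the remainders.*

We claim that

$$
\|V_j\|_2\le C\,\delta^{\kappa(j+1)}\|A\|_2. \tag{B.6}
$$

Let $j=1$. Subtracting $g_0(\mathbf p)$ from the projected function does not change $r_1$, and the projection has a bounded kernel. By (B.1),

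$$
\|r_1\|_4^4\le C\sup_{0\le\tau\le1}\|A'(\cdot+\tau R_1\mathbf v_{a+2})-A'\|_2^2.
$$

As an operator on $A$, the difference on the right has a Fourier multiplier whose squared modulus is at most $CR_1|\xi^{(a)}|(1+|\xi^\top\mathbf v_{a+1}|)^{-2}$. Plancherel's theorem and (B.2) bound the right side by $CR_1\|A\|_2^2$. Since $R_1=\delta^{4\kappa}$, this proves (B.6) for $j=1$.

Let $j\ge2$, and consider the linear map $g_0\mapsto r_j$ on arbitrary $\mathcal F_{a+1}$-measurable matrix functions. It is bounded for $\|\cdot\|_\infty$, uniformly in $N$ and $\delta$. The Legendre coefficients of $\tau\mapsto e^{\mathrm i\lambda\tau}$ are $O((1+|\lambda|)^{-1})$, and its remainder is $O(\min(1,|\lambda|)^n)$. The squared modulus of the multiplier is therefore at most

$$
C\min\big(1,R_j|\xi^{(a+j)}|\big)^{2n}\prod_{i=1}^{j-1}\frac1{(1+R_i|\xi^\top\mathbf v_{a+1+i}|)^2}
\ \le\ C\prod_{i=1}^{j-1}\frac{R_j|\xi^{(a+i)}|}{(1+R_i|\xi^\top\mathbf v_{a+1+i}|)^2}.
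$$

Successive use of (B.2) bounds its conditional expectation given $\mathcal F_{a+1}$ by $C\prod_{i=1}^{j-1}R_j/R_i$. Plancherel's theorem and interpolation now give

$$
\|r_j\|_4\le C\prod_{i=1}^{j-1}(R_j/R_i)^{1/4}\,\|g_0\|_4. \tag{B.7}
$$

Together with (B.3), this proves (B.6). By the induction hypothesis, each term of the sum in (B.5) is at most

$$
C\,\delta^{\kappa(J-j-1)}\,\delta^{\kappa(j+1)}\|A\|_2=C\,\delta^{\kappa J}\|A\|_2.
$$

*Step 5: the smooth square.*

Write the function $y\mapsto g_J(\mathbf p+\delta Ly)$ on $\mathcal G$ as $\varpi+r$, where $\varpi$ is its orthogonal projection onto the restrictions of polynomials of degree less than $n$. The map $g_J\mapsto r$ has multiplier $O(\min(1,\delta|\xi^{(h)}|)^n)$. The argument for (B.7), with $j=J+1$ and $\delta$ in place of $R_j$, gives

$$
\|r\|_4\le C\prod_{i=1}^J(\delta/R_i)^{1/4}\|g_0\|_4\le C\,\delta^{\kappa J}\|g_0\|_4.
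$$

Also $\|\varpi\|_4\le C\|g_0\|_4$, and $\sum_yc_y\varpi^\top\varpi\succeq0$ by (8). Hölder's inequality yields

$$
\mathsf n\big(T_h(g_J^\top g_J)\big)\le C\,(\|\varpi\|_4+\|r\|_4)\,\|r\|_4\le C\,\delta^{\kappa J}\|A\|_2.
$$

Substitution into (B.5) proves (B.4). ■

## References

1. Q. Feng, S. K. Nguang, Stabilization of uncertain linear distributed delay systems with dissipativity constraints, *Systems Control Lett.* 96 (2016).
2. M. Bajodek, A. Seuret, F. Gouaisbaut, On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation, arXiv:2207.08423.
3. I. R. Petersen, A stabilization algorithm for a class of uncertain linear systems, *Systems Control Lett.* 8 (1987).
4. A. Ben-Tal, L. El Ghaoui, A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.
5. C. W. Scherer, LMI relaxations in robust control, *Eur. J. Control* 12 (2006).
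6. A. I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.* 10 (1993).
7. C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.* 2 (2018).
8. H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, arXiv:1905.02575.
9. R. G. Bettiol, M. Kummer, R. A. E. Mendes, Convex algebraic geometry of curvature operators, arXiv:1908.03713.
10. M. Nishijima, Copositive and completely positive cones over symmetric cones of rank at least 5, arXiv:2602.23725.
11. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification, arXiv:2612.42821.
12. J. R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, arXiv:1411.6317.
13. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.
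14. R. Hildebrand, An LMI description for the cone of Lorentz-positive maps II, *Linear Multilinear Algebra* 59 (2011).
15. K. M. Anstreicher, Kronecker product constraints with an application to the two-trust-region subproblem, *SIAM J. Optim.* 27 (2017).
16. S. Burer, K. Anstreicher, Applications of the Lorentz positive cone in nonconvex quadratic optimization, arXiv:2609.32017.
17. J. Gouveia, P. A. Parrilo, R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013).
18. J. Briët, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, *Math. Program.* 153 (2015).
19. P. Mattila, *Fourier Analysis and Hausdorff Dimension*, Cambridge University Press, 2015.
20. J. F. Sturm, S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* 28 (2003).
21. G. Pisier, Q. Xu, Non-commutative $L^p$-spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 2, North-Holland, 2003.
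22. R. T. Powers, E. Størmer, Free states of the canonical anticommutation relations, *Comm. Math. Phys.* 16 (1970).
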